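# Fictitious Play with General Weights in Games with Identical Interests

Claude

*Autonomous unpublished manuscript*

Beliefs are weighted averages of past actions, and the players choose best responses up to vanishing errors. It is proved that in every finite game with identical interests the beliefs approach the equilibrium set, provided that, on a time scale common to all players, the weights change gradually and past observations steadily lose weight. The updating need not be recursive. When the weight of stage $s$ at stage $t$ is asymptotically $k(s/t)/t$ for a density $k$, convergence holds in all such games if and only if $zk(z)$ is nondecreasing, and strictly increasing where positive. If $zk(z)$ is not nondecreasing, convergence fails in some such game even with exact best responses. *Journal of Economic Literature* Classification Numbers: C72, C73.

## Introduction

Suppose that a finite game is played over and over. After each stage the opponents of Player $i$ summarize his past actions by a weighted average, treat this average as his mixed strategy, and respond myopically. Equal weights give the fictitious play of Brown [3]. But the players may prefer to discard the first half of the record, or to smooth it, or to discount it in some other way. We ask which weights lead to equilibrium.

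A process converges in beliefs to equilibrium if the distance from the beliefs to the equilibrium set tends to zero. We call the process *exact* if the players use best responses. Following van der Genugten [13], we call it *weakened* if they use $\varepsilon_t$-best responses with $\varepsilon_t\to0$. A game has *identical interests* if its best responses to mixed strategies are those of a game in which all players have one payoff function.

Monderer and Shapley [8] proved that in such games every exact process with equal weights converges in beliefs to equilibrium. Leslie and Collins [5], building on Benaïm, Hofbauer, and Sorin [1], extended this to weakened processes with beliefs
$$f(t+1)=(1-\alpha_{t+1})f(t)+\alpha_{t+1}y(t+1),\qquad \alpha_t\to0,\quad \sum_t\alpha_t=\infty,$$
where $y(t+1)$ is the latest action profile, possibly perturbed by noise that averages out. Swenson, Kar, Xavier, and Leslie [11] treated distributed and asynchronous variants. These are the closest results known to us. They rest on recursive updating, in which all old observations are discounted by the same factor. Other work changes the class of games and the order of moves (Berger [2]) or studies the speed of convergence (Panageas *et al.* [9]). Outside the recursive class, Sela and Herreiner [10] showed that players with bounded recall may fail to coordinate, and Monderer, Samet, and Sela [7] compared expected and realized payoffs under general averaging processes.

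In this paper we remove the recursion. Theorem A proves convergence in every game with identical interests whenever the weights are *fading* on a common time scale: they vary gradually, and every set of past stages with appreciable weight loses some of it in any appreciable time. Theorem B shows that this condition is the right one for weights that depend asymptotically on the relative date $z=s/t$ through a density $k$. All weakened processes converge in all games with identical interests if and only if, up to a null set, $zk(z)$ is nondecreasing and is strictly increasing where positive. If $zk(z)$ is not nondecreasing, even an exact process fails to converge in a game whose size depends on $k$.

For example, the players may forget any fixed fraction of the history if they drop the oldest stages, but not if they drop the latest. Cesàro means of order $r>0$ give convergence in all games with identical interests precisely when $r\le1$. The theorem of [8] is the borderline case $r=1$.

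The use of the common payoff as a Lyapunov function comes from [8], and the passage to limit curves combined with a Sard-type property follows [1]. Monotone kernels are a classical hypothesis in the stability theory of Volterra equations (Londen [6]). Kara, Martins, and Arcak [4] used the potential in a related way for population dynamics with nonexponential revision times. In our setting the limit curves need not be Lipschitz, so we replace differentiation by a semialgebraic argument and Baire's theorem.

## 1. Fictitious Play with General Weights

Let $\Gamma$ be a finite game with players $1,\dots,n$. Player $i$ has the strategy set $Y^i$ and the set of mixed strategies $\Delta^i$, whose vertices are identified with $Y^i$. His multilinear payoff function on $\Delta=\prod_i\Delta^i$ is $U^i$. Put $v^i(f)=\max_{a\in Y^i}U^i(a,f^{-i})$. A profile $f$ is an $\varepsilon$-equilibrium if $v^i(f)-U^i(f)\le\varepsilon$ for all $i$, and $K$ denotes the equilibrium set. Unless otherwise indicated, $\|\cdot\|$ is the $\ell^1$ norm.

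A *weighting scheme* is a sequence $w=(w_t)_{t\ge1}$, where $w_t$ is a probability measure on $\{1,\dots,t\}$. Given schemes $w^1,\dots,w^n$, a sequence $(y(t))_{t\ge1}$ of pure profiles generates the beliefs
$$f^i(t)=\sum_{s=1}^t w^i_t(s)\,y^i(s). \tag{1.1}$$
As in [8], all opponents of Player $i$ hold the same belief about him. The sequence is a *weakened process* if there are $\varepsilon_t\to0$ with
$$U^i(y^i(t+1),f^{-i}(t))\ge v^i(f(t))-\varepsilon_t\qquad\text{for all } i \text{ and } t\ge1. \tag{1.2}$$
It is an *exact process* if (1.2) holds with $\varepsilon_t=0$. It *converges in beliefs to equilibrium* if all limit points of $(f(t))$ lie in $K$.

A *clock* is a strictly increasing sequence $\tau(t)\to\infty$ with $\tau(t+1)-\tau(t)\to0$. A scheme $w$ is *fading* with respect to $\tau$ if it satisfies the following conditions.

**(F1)** $\|w_{t'}-w_t\|\to0$ whenever $t,t'\to\infty$ and $\tau(t')-\tau(t)\to0$.

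**(F2)** For every $h\in(0,1)$ there is $c>0$ such that, for all sufficiently large $t$,
$$w_{t'}(E)\le w_t(E)-c$$
whenever $h\le\tau(t')-\tau(t)\le1$, $E\subseteq\{1,\dots,t\}$, and $w_t(E)\ge h$.

In the next two lemmas all players have the same payoff function $U$. Let $I(f)$ be the set of pairs $(i,a)$ such that $a\in Y^i$ is not a best response to $f^{-i}$. For a set $I$ of pairs, put $\pi_I(f)=(f^i(a))_{(i,a)\in I}$. Thus $f\in K$ if and only if $\pi_{I(f)}(f)=0$. Inequalities between vectors are coordinatewise.

We use the $C^1$ cell decomposition theorem [12, Chap. 7, Sect. 3] in the following form. *Given a coordinate projection of $\mathbb R^d$, every semialgebraic subset of $\mathbb R^d$ is a finite union of $C^1$ submanifolds, on each of which the projection has constant rank.* These submanifolds are the cells obtained when the projected coordinates are listed first.

**Lemma 1.** *The set $\Delta$ is a countable union of sets $O$ with the following property. The set $I(f)=I$ is the same for all $f\in O$, and if $f,g\in O$ and $\pi_I(g)\le\pi_I(f)$, then $U(g)\ge U(f)$, with strict inequality unless $\pi_I(g)=\pi_I(f)$. In particular, $U(K)$ is countable.*

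*Proof.* Fix $I$, and decompose the semialgebraic set $\{f\in\Delta:I(f)=I\}$ with respect to $\pi_I$. Let $Z$ be one of the resulting manifolds. Since $Z$ has a countable base, it suffices to find a suitable neighborhood $O$ in $Z$ of each $f_0\in Z$.

For $f\in Z$ the vector $r(f)=(v^i(f)-U(a,f^{-i}))_{(i,a)\in I}$ has positive coordinates. A vector $\xi$ tangent to $Z$ at $f$ satisfies $\sum_a\xi^i(a)=0$ for every $i$. Hence
$$dU(f)\,\xi=\sum_i\sum_a\xi^i(a)\big(U(a,f^{-i})-v^i(f)\big)=-r(f)\cdot\pi_I(\xi). \tag{1.3}$$
If $\pi_I$ has rank zero on $Z$, then $\pi_I$ and $U$ are constant near $f_0$ in $Z$, and we are done.

Otherwise, by the rank theorem, a neighborhood of $f_0$ in $Z$ has a $C^1$ parametrization $f(p,q)$ by a product of balls such that $f(0,0)=f_0$ and $\pi_I(f(p,q))=e(p)$, where $e'(0)$ is injective. By (1.3), $U(f(p,q))$ is a function $\Phi(p)$ of $p$ alone, and $\Psi=\Phi+r(f_0)\cdot e$ has derivative zero at $0$. Let $\rho>0$ be the least coordinate of $r(f_0)$. After shrinking the balls,
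$$|\Psi(p')-\Psi(p)|\le\tfrac\rho2\|e(p')-e(p)\|.$$
If $e(p')\le e(p)$, it follows that
$$\Phi(p')-\Phi(p)\ge\tfrac\rho2\|e(p')-e(p)\|,$$
as required.

Finally, $\pi_I$ vanishes on $K\cap O$, so $U$ is constant there. Therefore $U(K)$ is countable. ∎

Call a continuous curve $\psi:\mathbb R\to\Delta$ *admissible* if it has the following property. Whenever $\sigma_1<\sigma_2$ and $(i,a)\in I(\psi(\sigma))$ for all $\sigma\in[\sigma_1,\sigma_2]$, we have $\psi^i(\sigma_2)(a)\le\psi^i(\sigma_1)(a)$, with strict inequality if the right side is positive.

**Lemma 2.** *If $\psi$ is admissible, then $U\circ\psi$ is nondecreasing. If in addition $\psi(0)\notin K$, then $U(\psi(h))>U(\psi(0))$ for every $h>0$.*

*Proof.* Write $g=U\circ\psi$. Take a set $O$ from Lemma 1, with its index set $I$, and an open interval $J$ with rational endpoints on which $I\subseteq I(\psi(\sigma))$. Put
$$Z(O,J)=\{\sigma\in J:\psi(\sigma)\in O\}.$$
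Failing to be a best response is an open condition, so these countably many sets cover $\mathbb R$. By admissibility and Lemma 1, $g$ is nondecreasing on each of them. By continuity it is nondecreasing on each of their closures.

Let $X$ be the closed set of points having no neighborhood on which $g$ is nondecreasing. Note that $g(s)\le g(s')$ whenever $s\le s'$ and $(s,s')$ misses $X$. Suppose that $X\ne\emptyset$. By Baire's theorem there is an open interval $J'$ such that $X\cap J'$ is nonempty and lies in the closure of a single $Z(O,J)$. Let $s<s'$ belong to $J'$. If $[s,s']$ meets $X$, let $b\le b'$ be its first and last points in $X$. Then
$$g(s)\le g(b)\le g(b')\le g(s').$$
Thus $g$ is nondecreasing on $J'$, contrary to $X\cap J'\neq\emptyset$. So $X$ is empty, which proves the first assertion.

If $\psi(0)\notin K$, then $\psi(\sigma)\notin K$ for uncountably many $\sigma\in(0,h)$. Two of these points, $s<s'$, lie in the same $Z(O,J)$. Since $\pi_I(\psi(s))\ne0$, admissibility gives $\pi_I(\psi(s'))\le\pi_I(\psi(s))$ with strict inequality in some coordinate. By Lemma 1, $g(s')>g(s)$. ∎

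**Theorem A.** *Let $w^1,\dots,w^n$ be fading with respect to a common clock. Then in every $n$-person game with identical interests, every weakened process converges in beliefs to equilibrium.*

*Proof.* Let $U$ be the common payoff function of a game with the same best responses as $\Gamma$. The sets $I(f)$ and $K$ are the same in the two games.

Define $\varphi(\tau(t))=f(t)$ and interpolate linearly. By (F1), $\varphi$ is uniformly continuous. By the Arzelà–Ascoli theorem, every sequence $\sigma_m\to\infty$ has a subsequence along which $\varphi(\sigma_m+\cdot)$ converges locally uniformly to a curve $\psi:\mathbb R\to\Delta$. We call $\psi$ a *limit curve*.

We claim that every limit curve is admissible. Suppose that $(i,a)\in I(\psi(\sigma))$ throughout a compact interval $J$, and put $g(\sigma)=\psi^i(\sigma)(a)$. The loss in $\Gamma$ from playing $a$ against $\psi^{-i}(\sigma)$ is bounded away from zero on $J$. By (1.2), for large $m$ Player $i$ does not use $a$ at any stage $t+1$ with $\tau(t)\in\sigma_m+J$.

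Let $s<s'<s+1$ with $s,s'\in J$ and $g(s)>0$. Let $t$ and $t'$ be the first and last stages whose clock values lie in $\sigma_m+[s,s']$, and let $E$ be the set of stages up to $t$ at which Player $i$ used $a$. Then
$$f^i(t)(a)=w^i_t(E),\qquad f^i(t')(a)=w^i_{t'}(E).$$
Apply (F2) with $h<\min\{g(s),s'-s\}$ and let $m\to\infty$. This gives $g(s')<g(s)$. It also follows that $g$ cannot leave zero within $J$, since by continuity it would have to rise between two nearby points at which it is positive. This proves the claim.

Next we show that $U(\varphi(\sigma))$ converges. If not, Lemma 1 allows us to choose
$$\liminf U\circ\varphi<\ell'<\ell<\limsup U\circ\varphi,\qquad \ell\notin U(K).$$
There are intervals $[\sigma_m,\sigma'_m]$, with $\sigma_m\to\infty$, on which $U\circ\varphi$ passes from $\ell$ to $\ell'$ without exceeding $\ell$. By uniform continuity their lengths are at least some $h>0$. A corresponding limit curve satisfies $U(\psi(0))=\ell$, so $\psi(0)\notin K$. It also satisfies $U(\psi(h))\le\ell$, contradicting Lemma 2.

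Consequently $U$ is constant along every limit curve. Every limit point of $(f(t))$ equals $\psi(0)$ for some limit curve $\psi$, and so belongs to $K$ by Lemma 2. ∎

## 2. A Necessary and Sufficient Condition

Let $k$ be any probability density on $(0,1)$, and put
$$w^k_t(s)=\int_{(s-1)/t}^{s/t}k(z)\,dz.$$
A scheme $w$ has the *kernel* $k$ if $\|w_t-w^k_t\|\to0$. Equal weights have the kernel $k=1$. Throughout this section $w$ has the kernel $k$, and $w^i=w$ for all $i$. Consider two conditions.

**(M)** $zk(z)$ agrees almost everywhere with a nondecreasing function.

**(SM)** $zk(z)$ agrees almost everywhere with a nondecreasing function that is strictly increasing where it is positive.

We measure time logarithmically, so that stage $s$ occupies the interval $J_s=(\log(s-1),\log s]$, with $J_1=(-\infty,0]$. Set $\kappa(\alpha)=e^{-\alpha}k(e^{-\alpha})$ for $\alpha>0$ and $\kappa(\alpha)=0$ otherwise. Let $F(\alpha)=\int_{-\infty}^\alpha\kappa$. Then
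$$w^k_t(s)=\int_{J_s}\kappa(\log t-\sigma)\,d\sigma. \tag{2.1}$$
Condition (M) says that $F$ is concave on $[0,\infty)$. When it holds, we take $\kappa$ to be nonincreasing on $(0,\infty)$.

**Lemma 3.** *Under* (SM), *$w$ is fading with respect to the clock $\tau(t)=\log t$.*

*Proof.* Conditions (F1) and (F2) are unaffected by perturbations of $w_t$ whose norms tend to zero, so we may take $w=w^k$. By (2.1),
$$\|w_{t'}-w_t\|\le\int|\kappa(\alpha+\log(t'/t))-\kappa(\alpha)|\,d\alpha,$$
and (F1) follows from the continuity of translation in $L^1$.

For $E\subseteq\{1,\dots,t\}$ put $A=\log t-\bigcup_{s\in E}J_s$. If $\log(t'/t)\ge h$, then
$$w_t(E)=\int_A\kappa(\alpha)\,d\alpha,\qquad w_t(E)-w_{t'}(E)\ge\int_A\big(\kappa(\alpha)-\kappa(\alpha+h)\big)\,d\alpha .$$
By (SM), the second integrand is positive wherever the first is. Thus the first integral, as a finite measure in $A\subseteq[0,\infty)$, is absolutely continuous with respect to the second. The $\varepsilon$–$\delta$ form of absolute continuity gives (F2). ∎

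**Lemma 4.** *If* (M) *holds and* (SM) *fails, then some 5-person game with identical payoff functions has a weakened process that does not converge in beliefs to equilibrium.*

*Proof.* A vanishing change in the beliefs affects neither property of the process, so again we take $w=w^k$. By (2.1), $w_{t+1}(s)\le w_t(s)$ for $s\le t$. Hence the weight of a strategy does not rise at a stage at which it is not played, and it tends to zero if the strategy is abandoned. The one-stage changes in the beliefs tend to zero.

There are $\alpha_0,h,c>0$ with $\kappa=c$ on $[\alpha_0,\alpha_0+2h]$. Put $\theta=F(h)$, so that $0<F(h/2)<\theta<1$. Let every player have the strategies $0$ and $1$, and let the common payoff be
$$u(y)=(ch-y^1)\,y^2y^3\,(y^4-\theta)(y^5-\theta).$$
Players 2 and 3 will act alike, as will Players 4 and 5. The weights on strategy 1 then have the form $(p,q,q,r,r)$. The advantage of strategy 1 over strategy 0 is
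$$-q^2(r-\theta)^2,\qquad (ch-p)\,q\,(r-\theta)^2,\qquad (ch-p)\,q^2(r-\theta)$$
for Player 1, Players 2 and 3, and Players 4 and 5, respectively. All three are at most $q|r-\theta|$ in absolute value. The first is nonpositive, and the other two are at most $|ch-p|$ in absolute value.

Everybody starts with 0, and play proceeds in rounds. Round $\nu$ begins at a time $\sigma$ at which $p,q,r\le1/\nu$. Put $\sigma'=\sigma+\alpha_0+h$. Times are rounded to ends of stages, and $o(1)$ refers to $\nu\to\infty$.

(i) Player 1 uses 1 during $(\sigma,\sigma+h]$ and 0 for the rest of the round. The others use 0 until $\sigma'$. Up to that time $q\le1/\nu$.

(ii) During $(\sigma',\sigma'+h]$ Players 2–5 use 1. Here $p=ch+o(1)$, because $\kappa=c$ on $[\alpha_0,\alpha_0+2h]$. At the end, $r=\theta+o(1)$.

(iii) Until $q\le1/(\nu+1)$, Players 2 and 3 use 0, while Players 4 and 5 use 1 if $r<\theta$ and 0 otherwise. This keeps $r=\theta+o(1)$.

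(iv) Everybody uses 0 until $p,r\le1/(\nu+1)$. Here $q\le1/(\nu+1)$.

In each part the actions are $o(1)$-best responses, so this is a weakened process. At time $\sigma'+h/2$, however,
$$v^1(f)-U(f)=pq^2(r-\theta)^2=ch\,F(h/2)^2\big(\theta-F(h/2)\big)^2+o(1),$$
which is bounded away from zero. ∎

When (M) fails, the weight of a strategy can grow after the strategy has been abandoned. We use this to build a cycle. The players run through strategies arranged on a circle, and in each phase the growing weight of an old strategy cancels the payoff gained by responding optimally.

**Lemma 5.** *Suppose that* (M) *fails. There exist a symmetric game with identical payoff functions, a history $y(1),\dots,y(t_0)$, and $\delta>0$ with the following property. Perturb each player's payoffs by at most $1/16$, and continue the history in any way that satisfies (1.2) with $\varepsilon_t<1/4$ for $t\ge t_0$. Then $f(t)$ is not a $\delta$-equilibrium for any $t\ge t_0$.*

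*Proof.* *Step 1: Constants.* There are a Lebesgue point $T>0$ of $\kappa$, with $\beta=\kappa(T)>0$, and an integer $m\ge1$ such that the numbers
$$p_r=F(rT)-F((r-1)T)$$
satisfy $p_{m+1}>p_m$. To see this, let $d=\max\{\alpha:F(\alpha)=0\}$, and take Lebesgue points $T_\nu\downarrow d$ with $\kappa(T_\nu)>0$. Suppose that $p_1\ge p_2\ge\cdots$ for each of them. If $d=0$, then $F$ is a limit of concave piecewise linear interpolants on $[0,\infty)$, and (M) holds. If $d>0$, then $F(rd)\le rF(T_\nu)\to0$ for every integer $r\ge1$, which is impossible.

Put $\theta=F(T)=p_1$. Since $F'(T)=\beta>0$, we have $0<\theta<1$. Let
$$\zeta=\tfrac1{10}\min\{\theta,\ 1-\theta,\ p_{m+1}-p_m\}.$$
Choose $h\in(0,T/5)$ so small that
$$\int_{T-5h}^{T+5h}|\kappa-\beta|\le\frac{\beta h}4,\qquad |F(\alpha)-F(\alpha')|\le\zeta\ \text{ whenever }|\alpha-\alpha'|\le(m+3)h. \tag{2.2}$$
Put $\lambda=\beta h/10$. By (2.2), $\lambda\le F(T+h)-F(T)\le\zeta$. Finally, choose an integer $L\ge m+4$ with
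$$1-F((L-3)T/2)\le\lambda/6. \tag{2.3}$$

*Step 2: A function on the simplex.* The strategies are the integers modulo $2L$, and $|a|$ is the distance from $a$ to $0$ along the circle. For $x\in\mathbb R^{2L}$ put
$$S_j(x)=x_j+\dots+x_{j+L-1},\qquad A_j(x)=-\sum_a\big(|a-j|+\tfrac12|a-j+1|\big)x_a .$$
Let $B=\frac32-\theta$ and $D_j=A_{j+1}-A_j+B$. On the unit simplex $\sum_a(|a-j|-|a-j-1|)x_a=2S_{j+1}-1$, and therefore
$$D_j=S_j+2S_{j+1}-\theta. \tag{2.4}$$
Let $C_j$ be the compact set of points of the simplex that satisfy the following conditions.

(C1) $D_{j-1}\ge2\lambda$ and $D_j\le2\lambda$.

(C2) $S_{j+1}\le\theta/5$, $S_{j+2}\le\theta/5$, and $x_{j-1}+x_j\ge\theta/2$.

(C3) $D_{j-1}\ge3\lambda$ or $x_{j-m}\le p_m+3\zeta$.

(C4) $D_j\le\lambda$ or $x_{j-m}\ge p_{m+1}-3\zeta$.

By (2.4), condition (C2) implies
$$D_{j+1}\le-2\theta/5<-\lambda. \tag{2.5}$$

Choose a smooth function $\Lambda$ with $0\le\Lambda'\le1$, $\Lambda(z)=0$ for $z\le-\lambda$, and $\Lambda(z)=z$ for $z\ge\lambda$. Choose a smooth nondecreasing function $\chi$ equal to $0$ below $p_m+4\zeta$ and to $1$ above $p_{m+1}-4\zeta$. Define
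$$P_j(x)=A_j(x)+\Lambda(D_j(x))-B\chi(x_{j-m}).$$

If $2\le j'-j\le L$, then $S_{j+1}\ge x_{j'-1}+x_{j'}\ge\theta/2$ on $C_{j'}$, so $C_j\cap C_{j'}=\emptyset$. Thus only sets with adjacent indices can meet. At a point of $C_j\cap C_{j+1}$ we have $D_j=2\lambda$. By (C4) for $j$, (C3) for $j+1$, and (2.5), near such a point
$$\chi(x_{j-m})=1,\qquad \chi(x_{j+1-m})=0,\qquad \Lambda(D_j)=D_j,\qquad \Lambda(D_{j+1})=0.$$
Hence $P_j=A_j+D_j-B=A_{j+1}=P_{j+1}$ near that point. The functions $P_j$, restricted to sufficiently small neighborhoods of the sets $C_j$, therefore agree on overlaps. Multiplying by a cutoff function, we obtain a smooth, compactly supported $P:\mathbb R^{2L}\to\mathbb R$ that equals $P_j$ near $C_j$ for every $j$.

On $C_j$ the gradient of $P$ is $(1-\mu)\nabla A_j+\mu\nabla A_{j+1}$, with $\mu=\Lambda'(D_j)$, except for a nonpositive correction in the coordinate $j-m\notin\{j,j+1\}$. The partial derivatives of $A_j$ and $A_{j+1}$ are as follows.

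| | $a=j$ | $a=j+1$ | other $a$ |
|---|---|---|---|
| $\partial_aA_j$ | $-1/2$ | $-2$ | $\le-1$ |
| $\partial_aA_{j+1}$ | $-1$ | $-1/2$ | $\le-3/2$ |

So on $C_j$ we have $\partial_aP\le\partial_jP-\frac12$ for $a\notin\{j,j+1\}$. Where $D_j\le-\lambda$, this also holds for $a=j+1$.

*Step 3: The game.* Let $e_a$ denote the unit vectors. Give $n$ players the common payoff
$$u(y)=nP\Big(\frac1n\sum_ie_{y^i}\Big).$$
For $f\in\Delta$ put $\bar f=\frac1n\sum_if^i$. Let $X=\frac1n\sum_{i'\ne i}e_{y^{i'}}$, where the $y^{i'}$ are drawn independently from the $f^{i'}$. Then $\mathbb E\|X-\bar f\|_2\le n^{-1/2}+n^{-1}$. Since $P$ has bounded second derivatives,
$$U(a,f^{-i})-U(b,f^{-i})=n\,\mathbb E\big[P(X+e_a/n)-P(X+e_b/n)\big]=\partial_aP(\bar f)-\partial_bP(\bar f)+O(n^{-1/2}),$$
uniformly in $f,i,a,b$. Fix $n$ so that the error is at most $1/8$. The permitted perturbation changes payoff differences by at most another $1/8$. In the perturbed game, then, the following holds for every player.

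$(*)$ *If $\bar f\in C_j$, each strategy outside $\{j,j+1\}$ is worse than $j$ by at least $1/4$. If also $D_j(\bar f)\le-\lambda$, so is $j+1$.*

*Step 4: The pattern of play.* We shall show that play follows a pattern described by windows $W_j=[\sigma_j-h,\sigma_j+h]$, $j=0,1,\dots$:

*During $W_j$ every player uses $j-1$ or $j$. Between $W_j$ and $W_{j+1}$ every player uses $j$.*

The windows are defined recursively from $\sigma_0$. Let $b_j$ equal $0$ before $W_j$, the fraction of players using $j$ during $W_j$, and $1$ after $W_j$. Set
$$\sigma_j^*=\sigma_j+h-\int_{W_j}b_j,\qquad \sigma_{j+1}=\sigma_j^*+T.$$
Then $\sigma^*_j\in W_j$, and so $|\sigma_{j+1}-\sigma_j-T|\le h$. Put $G_j(\sigma)=\int b_j(\sigma')\kappa(\sigma-\sigma')\,d\sigma'$. Clearly
$$F(\sigma-\sigma_j-h)\le G_j(\sigma)\le F(\sigma-\sigma_j+h). \tag{2.6}$$
The following estimate keeps the windows from widening:
$$G_j(\sigma)\le\theta-5\lambda\ \text{ for }\sigma\le\sigma_{j+1}-h,\qquad G_j(\sigma)\ge\theta+5\lambda\ \text{ for }\sigma\ge\sigma_{j+1}+h. \tag{2.7}$$

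To prove it, suppose first that $|\sigma-\sigma_{j+1}|\le3h$. The function $b_j-\mathbf 1_{(\sigma^*_j,\infty)}$ vanishes outside $W_j$, has integral zero, and is bounded by 1 in absolute value. Moreover $\sigma-W_j\subseteq[T-5h,T+5h]$. By (2.2), both
$$|G_j(\sigma)-F(\sigma-\sigma^*_j)|\qquad\text{and}\qquad|F(\sigma-\sigma^*_j)-\theta-\beta(\sigma-\sigma_{j+1})|$$
are at most $\beta h/4$. Since $5\lambda=\beta h/2$, this gives (2.7) in the present range. Outside this range, (2.6) and (2.2) give $G_j\le F(T-h)\le\theta-3\beta h/4$ on the left, and $G_j\ge F(T+h)\ge\theta+3\beta h/4$ on the right.

*Step 5: The pattern persists.* Let $\bar y(\sigma)$ be the distribution of the players' actions at time $\sigma$. For $\sigma\in J_{t+1}$, (2.1) gives
$$\Big\|\bar f(t)-\int\bar y(\sigma')\kappa(\sigma-\sigma')\,d\sigma'\Big\|\le\|w_t-w_t^k\|+\int|\kappa(\alpha+\sigma-\log t)-\kappa(\alpha)|\,d\alpha, \tag{2.8}$$
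whatever values $\bar y$ takes after $\log t$. Choose $\sigma_0$ so large that, from time $\sigma_0-h$ on, the right side is at most $\lambda/6$ and all stages are shorter than $h$. In the prescribed history everybody starts with $-1$ and switches from $j-1$ to $j$ at the stage containing $\sigma_j$, for $0\le j\le L$. The history ends with the stage $t_0$ containing $\sigma_L+h$.

Suppose that the pattern holds through stage $t\ge t_0$, and let $\sigma\in J_{t+1}$. Any window that meets $J_{t+1}$ is already determined by earlier play. Take $j\ge L$ with $\sigma_j+h<\sigma\le\sigma_{j+1}+h$, and write $x=\bar f(t)$. Since (2.8) holds for every continuation of $\bar y$, we may estimate $x$ using a continuation that obeys the pattern.

Between time $\sigma_{j+3-L}+h$ and time $\sigma$, only the strategies $j+3-L,\dots,j+1$ are used. For $j-m\le l\le j+3$, the sum $S_l$ counts exactly those among them that are at least $l$. By (2.3), all earlier play has weight at most $\lambda/6$ in the integral on the left of (2.8). Hence, for these $l$,
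$$|S_l(x)-G_l(\sigma)|\le\lambda/3,\qquad |x_l-G_l(\sigma)+G_{l+1}(\sigma)|\le\lambda/3, \tag{2.9}$$
where $G_l(\sigma)=0$ for $l\ge j+2$. In particular, by (2.4) and (2.7),
$$D_{j-1}(x)\ge4\lambda,\qquad S_{j+2}(x)\le\lambda/3,\qquad S_{j+3}(x)\le\lambda/3. \tag{2.10}$$

Suppose first that $\sigma<\sigma_{j+1}-h$. Then $G_{j+1}(\sigma)=0$, and (2.7) and (2.9) give
$$D_j(x)\le-4\lambda,\qquad S_{j+1}(x)\le\lambda/3,\qquad x_{j-1}+x_j\ge\theta,\qquad S_j(x)\le\theta.$$
Together with (2.10) this shows that $x\in C_j$. By $(*)$, every player uses $j$.

Suppose next that $\sigma\in W_{j+1}$. For $0\le r\le m+1$ we have $|\sigma-\sigma_{j+1-r}-rT|\le(r+1)h$. By (2.6) and (2.2), $|G_{j+1-r}(\sigma)-F(rT)|\le\zeta$. Therefore (2.9) gives
$$|x_{j+1-r}-p_r|\le3\zeta\quad(1\le r\le m+1),\qquad S_{j+1}(x)\le2\zeta,\qquad S_j(x)\le\theta+2\zeta.$$
In particular $x_j\ge\theta/2$, so by (2.10) condition (C2) holds for both $j$ and $j+1$. Condition (C3) holds for $j$ by (2.10), and for $j+1$ by the case $r=m$. Condition (C4) holds for $j$ by the case $r=m+1$, and for $j+1$ by (2.5). Thus $x\in C_j$ if $D_j(x)\le2\lambda$, and otherwise $x\in C_{j+1}$ with $D_{j+1}(x)\le-\lambda$. In either event $(*)$ shows that every player uses $j$ or $j+1$. This completes the induction.

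In both cases $x_j+x_{j+1}\le S_j(x)\le(1+\theta)/2$, and each strategy outside $\{j,j+1\}$ falls short of a best response by at least $1/4$. Hence
$$\frac1n\sum_i\big(v^i(f(t))-U^i(f(t))\big)\ge\frac{1-\theta}8\qquad\text{for all }t\ge t_0.$$
Take $\delta=(1-\theta)/9$. ∎

**Theorem B.** *Let the actions of all players be weighted by a scheme with kernel $k$.*

(a) *Every weakened process in every game with identical interests converges in beliefs to equilibrium if and only if* (SM) *holds.*

(b) *If* (M) *fails, then some game with identical payoff functions has an exact process whose beliefs have no limit point in the equilibrium set.*

(c) *If $k$ is real analytic on $(0,1)$, then* (a) *also holds with "exact" in place of "weakened."*

*Proof.* We begin with (b). Take the unperturbed game of Lemma 5, and add a constant to make $u$ positive. Introduce two more players with the strategies $0$ and $1$, and give everybody the payoff
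$$y^{n+1}y^{n+2}\,u(y^1,\dots,y^n).$$
(Two auxiliary players are used for a similar purpose, in regret matching, in [14].) The new players use 0 through stage $t_0$ and 1 afterwards. The original players follow the prescribed history and then choose best responses in the original game.

Against $f(t)$ with $t\le t_0$, every player is indifferent among all his strategies. Strategy 1 is always a best response for the new players, and a best response in the original game is always one in the enlarged game. So the process is exact from the first stage. The weights on the new players' strategy 1 tend to one. By Lemma 5, $f(t)$ is not a $\delta/2$-equilibrium for any large $t$. This proves (b).

Sufficiency in (a) follows from Lemma 3 and Theorem A. Necessity follows from Lemma 4 and (b).

For (c), suppose that an analytic $k$ satisfies (M) but not (SM). Then $zk(z)$ equals a positive constant on an interval, and hence on all of $(0,1)$. This contradicts the integrability of $k$. So (M) and (SM) are equivalent for analytic $k$, and (c) follows from (a) and (b). ∎

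## 3. Remarks

(1) *Deriving the recursive case.* Suppose that $w_{t+1}(s)=(1-\alpha_{t+1})w_t(s)$ for $s\le t$, where $0<\alpha_t\le1$, $\alpha_t\to0$, and $\sum_t\alpha_t=\infty$. With the clock $\tau(t)=\sum_{s\le t}\alpha_s$ we have, for $t'\ge t$ and $E\subseteq\{1,\dots,t\}$,
$$\|w_{t'}-w_t\|\le2(\tau(t')-\tau(t)),\qquad w_{t'}(E)\le e^{-(\tau(t')-\tau(t))}w_t(E).$$
So the scheme is fading. Theorem A thus contains the theorem of [8], where $\alpha_t=1/t$. It also contains the result of [5] for games with identical interests in the case of pure actions and no noise.

(2) *Discarding observations.* Fix $0<\rho<1$. Equal weights on the last $\lceil\rho t\rceil$ stages have the kernel $\rho^{-1}\mathbf 1_{(1-\rho,1)}$, which satisfies (SM), as does every nondecreasing kernel. By Lemma 3 and Theorem A, different such kernels may be applied to different players. Equal weights on the first $\lceil\rho t\rceil$ stages violate (M), however close $\rho$ is to 1.

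(3) *Cesàro means.* The Cesàro means of order $r>0$ have the weights
$$w_t(s)=\binom{t-s+r-1}{t-s}\bigg/\binom{t+r-1}{t-1}.$$
Here $t\,w_t(\lceil zt\rceil)\to r(1-z)^{r-1}$ for $0<z<1$, so by Scheffé's lemma this limit is the kernel. It satisfies (SM) for $r\le1$ and violates (M) for $r>1$. Thus, for exact and weakened processes alike, convergence holds in all games with identical interests if and only if $r\le1$. Similarly, averaging the empirical distributions a second time gives the kernel $\log(1/z)$, which violates (M).

(4) *Open questions.* For exact processes, Theorem B does not decide the kernels that satisfy (M) but not (SM), that is, the kernels satisfying (M) that equal $c/z$ on some interval for some $c>0$. Also, the numbers of players and strategies in Lemma 5 depend on $k$. We do not determine which kernels give convergence when the number of players is fixed.
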